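# LOWER BOUNDS ON UPDATING THE DUAL SOLUTION WHEN INCREASING THE WEIGHT OF ALL MINIMUM SPANNING TREES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When the weight of all minimum spanning trees is raised at least convex piecewise linear cost, optimality is certified by a packing of spanning trees. We count the edges that must enter and leave these trees as the target grows, per unit of final load. On $n$ nodes the worst case is $\Theta(1/\varepsilon)$ for packings within a factor $1-\varepsilon$ of optimal, if $n^{-1/2}\le\varepsilon\le 1/2$. For optimal packings it lies between $\Omega(n^{0.54})$ and $O(n)$.

Keywords: Minimum weight spanning trees, packing spanning trees, parametric linear programming, recourse.

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph in which the weight of each edge $e$ may be raised from $w^0_e\ge0$ to $w_e$ at a cost $c_e(w_e)$. The function $c_e$ is convex, nondecreasing and piecewise linear, and it vanishes at $w_e^0$. For a target $\lambda$, one asks for the cheapest weights under which every spanning tree weighs at least $\lambda$. A dual solution is a fractional packing of spanning trees. We study the following question: as $\lambda$ grows, how much must these trees change for the packing to stay optimal, or nearly so?

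Frederickson and Solis-Oba [7] solved the primal problem for linear costs. Baïou and Barahona [1] treated convex costs and also produced dual solutions. They showed that the *load* of an edge, the total weight of the trees that use it, can be kept nondecreasing. Their algorithm nevertheless decomposes each new load vector into trees from scratch. One might hope instead to repair the old trees, with a few changes per unit of added load. We show that this is impossible, even when the whole instance is known in advance.

- For $n^{-1/2}\le\varepsilon\le1/2$, staying within a factor $1-\varepsilon$ of the optimum takes $\Theta(1/\varepsilon)$ changes per unit of load in the worst case. Periodic recomputation from scratch is thus best possible up to a constant (Theorem 1).
- Staying optimal can take $\Omega(n^{0.54})$ changes per unit of load, and $2n$ always suffice (Theorem 2). We do not close this gap.
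- Passing through minimum weight families of $1,2,\dots,2K$ edge-disjoint spanning trees, the objects of Roskind and Tarjan [9], can take $\Omega(K)$ changes per edge in a simple graph with $n\ge16K^3$ nodes. Again recomputation is optimal (Theorem 3).

These bounds count changes to the current trees. They do not bound the running time of an algorithm that represents its packings implicitly.

The closest earlier results concern online algorithms. Buchbinder et al. [3] partition arriving edges into a *fixed* number of forests with polylogarithmically many changes per edge, amortized. Theorem 3 shows that this cannot be extended to maintaining a maximum number of disjoint spanning trees. Chandrasekaran, Chekuri and Zhu [4] pack spanning trees online with no changes and lose a factor $O(\log^2n)$. Bernstein, Holm and Rotenberg [2] proved an analogous lower bound, of $\Omega(\min\{L,\sqrt n\})$ reassignments per client, for keeping the maximum load $L$ of a set of servers optimal. Their clients have prescribed lists of servers, whereas here any edge may go into any tree. We know of no earlier polynomial lower bound for spanning trees.

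Section 2 defines the cost of updating a dual solution, and Section 3 gives upper bounds. Section 4 builds the bipartite graphs behind our examples. Section 5 turns them into hard instances.

We close this section with some notation. The graph has $n$ nodes and $m$ edges, and "tree" means spanning tree. A *packing* $y$ gives a number $y_T\ge0$ to each tree $T$. Its *value* is $|y|=\sum_Ty_T$, and its *load vector* $\ell(y)$ has entries $\ell_e(y)=\sum_{T\ni e}y_T$. For a function $f$ on trees we put $f(y)=\sum_Ty_Tf(T)$. For $x\in\mathbb R^E$ we write $x(A)=\sum_{e\in A}x_e$ and $\|x\|=\sum_e|x_e|$, so that $\|\ell(y)\|=(n-1)|y|$. Also $a^+=\max\{a,0\}$.

## 2. THE DUAL LINEAR PROGRAM AND ITS UPDATES

The primal optimum is

$$C(\lambda)=\min\Big\{\sum_ec_e(w_e):\ w\ge w^0,\ w(T)\ge\lambda\text{ for every tree }T\Big\}.\tag{1}$$

Let $c_e$ have slopes $0\le d_e^1\le\dots\le d_e^{m_e}$ on consecutive intervals of lengths $u_e^1,\dots,u_e^{m_e}$, the last one infinite. All data are rational. We take the dual program of [1] and eliminate the multipliers of the upper bounds. Then $C(\lambda)$ is the maximum of

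$$g(y,\lambda)=\lambda|y|-\sum_ew_e^0\,\ell_e(y)-\sum_e\sum_{k<m_e}u_e^k\big(\ell_e(y)-d_e^k\big)^+\tag{2}$$

over the *feasible* packings, those with $\ell_e(y)\le d_e^{m_e}$ for all $e$. Notice that (2) depends on $y$ only through its loads.

The function $C$ is convex and piecewise linear, with $C(0)=0$. We denote its last slope by $\tau$ and assume $\tau>0$. For feasible $y$ the affine function $g(y,\cdot)$ never exceeds $C$. So a packing that is optimal at an interior point of a linear piece is optimal on the whole piece, and its value is the slope of that piece. In particular, the final optimal packing has total load $(n-1)\tau$.

To measure changes, we allow any fraction of a tree to be edited into another tree. We regard $\emptyset$ as an additional tree, available in any amount. Define

$$\operatorname{dist}(y,y')=\min\sum_{S,T}\pi_{ST}\,|S\triangle T|,\tag{3}$$

where $\pi\ge0$ satisfies $\sum_T\pi_{ST}=y_S$ for $S\ne\emptyset$ and $\sum_S\pi_{ST}=y'_T$ for $T\ne\emptyset$. For integer packings, (3) is at most the number of edge insertions and deletions in any passage from $y$ to $y'$, however the trees are renumbered. Recomputing from scratch gives

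$$\operatorname{dist}(y,y')\le(n-1)(|y|+|y'|).\tag{4}$$

If $f(\emptyset)=0$ and $|f(S)-f(T)|\le|S\triangle T|$ for all $S,T$, then summing over $\pi$ gives

$$|f(y)-f(y')|\le\operatorname{dist}(y,y').\tag{5}$$

A feasible packing is *$\varepsilon$-optimal* at $\lambda$ if $g(y,\lambda)\ge(1-\varepsilon)C(\lambda)$. Packings $0=y^0,y^1,\dots,y^s$ form an *$\varepsilon$-sequence* if there are numbers $0=\lambda_0\le\dots\le\lambda_s<\lambda_{s+1}=\infty$ such that each $y^j$ is $\varepsilon$-optimal on $[\lambda_j,\lambda_{j+1})$. Empty intervals are allowed.

The *work* of a sequence is $\sum_j\operatorname{dist}(y^{j-1},y^j)$. Its *recourse* is the work divided by $(n-1)\tau$. For each instance take the infimum of the recourse over all $\varepsilon$-sequences, and let $R(n,\varepsilon)$ be the supremum of this over the instances with $n$ nodes.

The last packing of an $\varepsilon$-sequence has value at least $(1-\varepsilon)\tau$. So (5) with $f(T)=|T|$ shows that the recourse is always at least $1-\varepsilon$.

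## 3. UPDATING A PACKING

The arguments in this section are standard. They give the bounds against which our examples are measured.

**3.1. Recomputing from scratch.**

**Lemma 1.** *For $0<\varepsilon<1$ we have $R(n,\varepsilon)\le2/\varepsilon$.*

*Proof.* Use the zero packing while $C$ has slope zero. Whenever a new piece starts, say at $\mu$, compare its slope $\sigma$ with the value of the current packing. If that value is below $(1-\varepsilon)\sigma$, install a packing $y$ that is optimal on the new piece. While $y$ is in use, the slope of $C$ is at most $|y|/(1-\varepsilon)$, so

$$g(y,\lambda)=C(\mu)+|y|(\lambda-\mu)\ge(1-\varepsilon)C(\lambda).$$

The installed values are at most $\tau$ and grow by factors above $1/(1-\varepsilon)$, so their sum is at most $\tau/\varepsilon$. Now apply (4). ∎

**3.2. Matroid partition.** We use the following result of [1, Section 5.1]: there are rational packings, one optimal on each piece of $C$, whose load vectors are nondecreasing from piece to piece.

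**Lemma 2.** *We have $R(n,0)\le2n$.*

*Proof.* Let $y,y'$ be rational packings with loads $x\le x'$. By the result just quoted, it suffices to find a rational packing with load $x'$ within distance $2n\|x'-x\|$ of $y$. After scaling, both packings are integral. The multigraph with $x'_e$ copies of each edge $e$ is a disjoint union of $|y'|$ trees. Start with the trees of $y$ and $|y'|-|y|$ empty forests, and insert the missing copies one at a time by the matroid partition algorithm [5], [10, Chapter 42].

This algorithm draws an arc $e\to f$ if $f$ lies on the cycle that $e$ closes in a forest not containing $e$. It calls $e$ *free* if $e$ can be added to some forest. It finds a shortest path $e_0,\dots,e_p$ from the new edge to a free edge and exchanges along it, making $2p+1$ changes.

Let $A_j$ be the set of edges at distance at most $j$ from $e_0$, and let $j<p$. No edge of $A_j$ is free, so each forest connects the ends of each such edge within $A_{j+1}$. Suppose that $(V,A_{j+1})$ had the same components as $(V,A_j)$. Then no edge of $A_{j+1}$ would be free and no arc would leave $A_{j+1}$, which is impossible. So the number of components drops at every step, and $p\le n-2$. ∎

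**3.3. A single iteration.** The next lemma is not needed later, but it shows that no lower bound can come from comparing only two load vectors. A similar integrality property is used for recoverable spanning trees in [8].

**Lemma 3.** *If $x\le x'$ are load vectors of packings, then there are packings $y,y'$ with these loads and $\operatorname{dist}(y,y')\le3\|x'-x\|$.*

*Proof.* The case $x=0$ is clear. Otherwise let $0<\sigma\le\sigma'$ be the two values, and put $z=x/\sigma$, $z'=x'/\sigma'$. Consider the pairs $(a,a')$ of points of the spanning tree polytope with $a_e\ge a'_e$ when $z_e\ge z'_e$, and $a_e\le a'_e$ otherwise. In the variables $(a,\mathbf 1-a')$ they form the intersection of two integral generalized polymatroids, which is an integral polytope [6].

Writing $(z,z')$ as a convex combination of its vertices gives packings of value one, with loads $z$ and $z'$, at distance at most $\|z-z'\|$. Multiplied by $\sigma$ and $\sigma'$, they are at distance at most $\sigma\|z-z'\|+(n-1)(\sigma'-\sigma)\le3\|x'-x\|$. ∎

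## 4. TILES

We use three colours $1,2,3$, read modulo 3. Consider a bipartite graph with black and white nodes and coloured edges. Each white node must have exactly one edge of each colour, and each black node at most one. Let $O_i$ be the orientation that directs the edges of colour $i$ from white to black, and all other edges from black to white. We call the graph a *tile* if $O_1$, $O_2$ and $O_3$ are acyclic.

The *width* $b$ is the number of black nodes minus the number of white nodes; all our tiles have $b\ge1$. For each colour, exactly $b$ black nodes have no edge of that colour. The *depth* is the largest number of nodes on a directed path of any $O_i$. A disjoint union of tiles is a tile.

Tiles are closely related to the non-reroutable path systems that Xu, Shang and Han [11] study in network coding. Their small examples suggested the tile of Lemma 6.

**Lemma 4.** *For every $b\ge1$ there is a tile with $b^2$ nodes, width $b$ and depth at most $2b$.*

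*Proof.* The black nodes are the triples of nonnegative integers with sum $b-1$, and the white nodes are those with sum $b-2$. Join each white triple, by an edge of colour $i$, to the triple obtained by adding one to its $i$th coordinate. Label a black node $v$ with $2v_i$ and a white node $v$ with $2v_i+1$. The labels lie between $0$ and $2b-2$, and they increase along every arc of $O_i$. ∎

**Lemma 5.** *Let $A$ and $B$ be tiles with $N_A,N_B$ nodes and widths $b_A,b_B$. Then there is a tile with $N_AN_B$ nodes and width $b_Ab_B$.*

*Proof.* Replace each black node of $A$ by a copy of $B$. Replace each white node by a copy of $B$ with black and white interchanged. For every edge $uv$ of $A$, of colour $i$, and every node $z$ of $B$ that misses colour $i$, join the copies of $z$ at $u$ and $v$ by an edge of colour $i$.

Each new edge has one black and one white end. The white nodes of $A$ have all three colours, so the white nodes of the new graph do too. Exactly $b_Ab_B$ black nodes miss a given colour. Between copies, $O_i$ follows the orientation of $A$. Inside a copy it is the orientation of $B$ or its reverse. Hence it is acyclic. ∎

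**Lemma 6.** *For every $s\ge1$ there is a tile with $11^s$ nodes and width $3^s$.*

*Proof.* By Lemma 5 we may assume $s=1$. Take white nodes $a,a_1,a_2,a_3$ and black nodes $v,v_1,v_2,v_3,v'_1,v'_2,v'_3$. For $i=1,2,3$ add the following edges.

| edge | $a_iv$ | $a_iv_i$ | $a_iv_i'$ | $av_i$ |
|---|---|---|---|---|
| colour | $i$ | $i+1$ | $i+2$ | $i+2$ |

All twelve arcs of $O_1$ go forward in the order

$$v_1',\ v_3',\ v_1,\ a_1,\ v,\ a_3,\ v_3,\ a,\ v_2,\ a_2,\ v_2'.$$

A cyclic shift of the indices gives orders for $O_2$ and $O_3$. ∎

## 5. PRODUCING A HARD INSTANCE

**5.1. General Procedure.** We shall arrange that the loads force the trees to follow $O_1,O_2,O_3,O_1,\dots$ in turn. Each orientation asks that a tree use exactly one of two specified edges at a black node. For reasons of parity, no tree meets all three requests.

A *frame* of height $H\ge1$ on a graph $G$ consists of the following:

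- a root $r$, and a nonempty set $Z\subseteq V\setminus\{r\}$ of pairwise nonadjacent nodes;
- a colour for each edge that meets $Z$;
- functions $h_1,h_2,h_3:V\to\{0,\dots,H\}$ that vanish at $r$.

For every $i$ and every edge $vu$ with $v\in Z$, we require

$$h_i(u)>h_i(v)\ \text{ if }vu\text{ has colour }i,\qquad h_i(u)<h_i(v)\ \text{ otherwise}.\tag{6}$$

Root every tree at $r$. A node is *$i$-ascending* if $h_i$ is strictly larger at its parent than at the node itself. A tree is *$i$-descending* if it has no such node.

The frame has *$K$ stages* if it comes with integer packings $p^1,\dots,p^K$ such that $p^k$ consists of $2k$ trees, all $k$-descending, and the loads $x^k=\ell(p^k)$ satisfy $x^1\le\dots\le x^K$. When $k$ names a colour it is read modulo 3.

For a tree $T$, let $\beta_i(T)$ count the nodes $v\in Z$ at which the number of edges of $T$ with colour other than $i$ is not exactly one. Put $\beta_i(\emptyset)=0$. Each edge meets $Z$ at most once and $|Z|\le n-1$, so (5) applies to $\beta_i$.

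**Lemma 7.** *For every packing $y$ and every stage $k$,*

$$\beta_1(y)+\beta_2(y)+\beta_3(y)\ge|Z|\,|y|,\tag{7}$$

$$\beta_k(y)\le H\,\|\ell(y)-x^k\|.\tag{8}$$

*Proof.* Let a tree have $\xi_i$ edges of colour $i$ at $v\in Z$. If no $\beta_i$ counts $v$, then $\xi_2+\xi_3=\xi_1+\xi_3=\xi_1+\xi_2=1$. This gives $2(\xi_1+\xi_2+\xi_3)=3$, which is impossible. So (7) holds.

Now let $v$ be counted by $\beta_k(T)$. If the edge from $v$ to its parent has colour $k$, then $v$ is $k$-ascending by (6). Otherwise $T$ has a second edge $vu$ of colour other than $k$. Then $u$ is a child of $v$, lies outside $Z$, and is $k$-ascending. Different nodes $v$ yield different ascending nodes, so $\beta_k(T)$ is at most the number of $k$-ascending nodes.

Write $h=h_k$, and for each edge $uv$ define

$$a_{uv}=\max\{h(u),h(v)\}-\frac1{n-1}\sum_{z\ne r}h(z).$$

Then $|a_{uv}|\le H$, and

$$a(T)=\sum_{v\ne r}\big(h(\operatorname{parent}(v))-h(v)\big)^+\ge\beta_k(T).$$

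Every $k$-descending tree has $a(T)=0$, so $a\cdot x^k=0$. Therefore $\beta_k(y)\le a\cdot\ell(y)=a\cdot(\ell(y)-x^k)$, and (8) follows. ∎

**Lemma 8.** *Suppose that a sequence of packings starts at $0$ and visits, in this order, packings $z^1,\dots,z^K$ with*

$$\|\ell(z^k)-x^k\|\le\frac{k|Z|}{4H}.\tag{9}$$

*Then its work is at least $|Z|K(K-1)/4$.*

*Proof.* Put $z^0=0$, and let $W_k$ be the work done between $z^k$ and $z^{k+1}$. From (8) and (9) we have $\beta_k(z^k)\le k|Z|/4$, and this also holds for $k=0$. From (9) and $|Z|\le n-1$ we have $|z^k|\ge7k/4$.

Let $1\le k\le K-1$. We apply (7) to $z^k$, and (5) to each step between $z^{k-1}$ and $z^{k+1}$. This gives

$$\begin{aligned}\tfrac74k|Z|&\le\beta_{k-1}(z^k)+\beta_k(z^k)+\beta_{k+1}(z^k)\\&\le\beta_{k-1}(z^{k-1})+W_{k-1}+\beta_k(z^k)+\beta_{k+1}(z^{k+1})+W_k\\&\le\tfrac34k|Z|+W_{k-1}+W_k.\end{aligned}$$

Thus $W_{k-1}+W_k\ge k|Z|$. Sum over $k$, noting that each $W_k$ appears at most twice. ∎

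**5.2. The graph.** A change of orientation requires some connections to the root to be turned off, although no load may decrease. We achieve this with long paths. A path can be broken in every tree while each of its edges is missing from only two trees.

**Lemma 9.** *Take a tile with $N$ nodes, width $b$ and depth at most $H$, and an integer $K$ with $10\le K\le N/b$. There is a simple graph with at most $4N$ nodes and $5N$ edges that has a frame of height $H$, with $K$ stages and $|Z|\ge N/4$.*

*Proof.* Add a root $r$ and join it to every white node. For each colour $i$ and each black node $v$ that misses colour $i$, add a new path with $K$ edges from $v$ to $r$. We call this path a *switch* of colour $i$ at $v$. The graph has $1+N+3b(K-1)\le4N$ nodes and at most $2N+3bK\le5N$ edges.

Let $Z$ be the set of black nodes that have all three colours in the tile. Then

$$|Z|\ge(N+b)/2-3b\ge N/4.$$

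For a node $v$ of the tile, let $h_i(v)$ be the largest number of nodes on a directed path of $O_i$ starting at $v$. The inner nodes of a switch at $v$ also get the height $h_i(v)$. Heights decrease along the arcs of $O_i$, so (6) holds.

Fix a stage $k$. The *links* of a node $v$ of the tile are:

- the arcs of $O_k$ leaving $v$;
- the edge $vr$, if $v$ is white;
- the switches at $v$ of colour other than $k$, if $v$ is black.

Every node of the tile has exactly two links, which we number 1 and 2. For $\alpha\in\{1,2\}$ and $1\le j\le k$, form $T_{\alpha j}$ as follows. Take the whole of link $\alpha$ at every node of the tile. From each switch not taken in this way, take all edges except the $j$th.

Following the chosen links leads to $r$, since $O_k$ is acyclic. The two parts of a broken switch hang from its two ends. So $T_{\alpha j}$ is a tree, and no node has a higher parent. Let $p^k$ consist of these $2k$ trees.

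Each edge of the tile, and each edge from a white node to $r$, is a link of exactly one node. Its load is therefore $k$. Each edge of a switch is missing from at most two trees, so its load lies between $2k-2$ and $2k$. Hence $x^k\le x^{k+1}$. ∎

We can bring this graph to any larger number of nodes by attaching leaves of height zero to $r$.

**5.3. The costs.** Take a frame with $K$ stages. Put $\theta=|Z|/(n-1)$ and $M=\lceil16H/\theta\rceil$. Let $t_0=0$, $t_k=M^{2k}$ for $1\le k<K$, and $t_K=\infty$. We define an instance by

$$w_e^0=0,\qquad c_e\text{ has slope }x_e^k\text{ between }t_{k-1}\text{ and }t_k.\tag{10}$$

These costs are convex because the loads are nondecreasing. The numbers have $O(K\log M)$ bits.

**Lemma 10.** *If $0\le\varepsilon\le\theta/(16H)$, every $\varepsilon$-sequence for (10) has work at least $|Z|K(K-1)/4$ and recourse at least $\theta(K-1)/8$.*

*Proof.* Let $u^j=t_j-t_{j-1}$, let $t_{k-1}\le t<t_k$, and let $\lambda=(n-1)t$. The weights $w_e=t$ are feasible in (1), and their cost is

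$$\sum_{j<k}u^jx^j(E)+(t-t_{k-1})\,x^k(E).\tag{11}$$

By (2) this is also $g(p^k,\lambda)$. So (11) equals $C(\lambda)$, and in particular $\tau=2K$.

Now take $t=M^{2k-1}$, and let $z^k$ be the packing that the sequence uses at $\lambda=(n-1)t$. Put

$$X=x^k(E)=2k(n-1),\qquad P=\sum_e(\ell_e(z^k)-x^k_e)^+,\qquad Q=\sum_e(x^k_e-\ell_e(z^k))^+.$$

If $k<K$ then $u^k\ge2t$. If $k=K$ then $P=0$ by feasibility. In both cases (2) gives

$$g(z^k,\lambda)\le t(X+P-Q)-2tP=t\big(X-\|\ell(z^k)-x^k\|\big).$$

By (11) we have $C(\lambda)\ge t(1-1/M)X$. Since $z^k$ is $\varepsilon$-optimal,

$$\|\ell(z^k)-x^k\|\le\Big(\varepsilon+\frac1M\Big)X\le\frac{\theta}{8H}\,2k(n-1)=\frac{k|Z|}{4H}.$$

Lemma 8 bounds the work, and division by $2K(n-1)$ bounds the recourse. ∎

**5.4. Unit loads.** The same construction can be carried out with edge-disjoint trees.

**Lemma 11.** *Let $K\ge10$ and $n\ge16K^3$. There is a simple graph with $n$ nodes that has a frame of height $2K$, with $K$ stages and $|Z|\ge n/32$, whose loads are the incidence vectors of sets $E_1\subset\dots\subset E_K=E$.*

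*Proof.* Take $\lfloor n/(16K^3)\rfloor$ disjoint copies of the tile of Lemma 4 with $b=K$. Their total number $N$ of nodes satisfies $n/32\le KN\le n/16$. Apply Lemma 9.

Replace each node $v$ by $4K$ copies $(v,a)$, with $a\in\mathbb Z_{4K}$. Replace each edge $e=uv$, with its ends in a fixed order, by the disjoint perfect matchings

$$M_{e,j}=\{(u,a)(v,a+j):a\in\mathbb Z_{4K}\},\qquad1\le j\le x_e^K.$$

Heights, colours and membership in $Z$ are inherited, and $(r,0)$ is the new root. Put a complete graph on the copies of $r$, and split it into $2K$ Hamiltonian paths $P_1,\dots,P_{2K}$ by Walecki's classical construction. There are at most $16KN\le n$ nodes, and $|Z|\ge KN$.

Let $E_k$ consist of $P_1,\dots,P_{2k}$ and all $M_{e,j}$ with $j\le x^k_e$. For each $e$, distribute these $x_e^k$ matchings among the trees of $p^k$ that contain $e$, one to each. Every old tree becomes $4K$ disjoint copies of itself, each containing one copy of $r$. Adding $P_j$ to the copies of the $j$th tree gives a $k$-descending spanning tree. These $2k$ trees partition $E_k$.

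To reach $n$ nodes, add nodes of height zero, each joined to $2K$ different copies of $r$. The $j$th edge at such a node accompanies $P_j$. ∎

**5.5. Complexity Analysis.** Let $0<\varepsilon\le1/2$ and $n\ge\varepsilon^{-2}$, and put $K=\lfloor1/(1024\varepsilon)\rfloor$. If $K<10$, the bound $1-\varepsilon$ from Section 2 is already $\Omega(1/\varepsilon)$.

Otherwise take $\lfloor n/(4K^2)\rfloor$ copies of the tile of Lemma 4 with $b=K$, so that $n/8\le N\le n/4$. Lemma 9, with leaves added, gives a frame on $n$ nodes with $H=2K$ and $\theta\ge1/32$. Then $\varepsilon\le\theta/(16H)$, and Lemma 10 gives recourse at least $(K-1)/256$. Together with Lemma 1 this proves our first result.

**Theorem 1.** *For $n^{-1/2}\le\varepsilon\le1/2$ we have $R(n,\varepsilon)=\Theta(1/\varepsilon)$. The lower bound holds on simple graphs with $O(n)$ edges and $O(1/\varepsilon)$ integer slopes per edge.*

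For optimal packings the depth is irrelevant, so we can use Lemma 6. Let $\gamma=1-\log3/\log11=0.5418\ldots$ Given $n\ge484$, let $s\ge2$ be the largest integer with $N=11^s\le n/4$. Put

$$K=\lfloor(11/3)^s\rfloor=\lfloor N^\gamma\rfloor\ge13.$$

We have $N>n/44$, and the depth is at most $N$. So Lemma 9, with leaves added, gives a frame on $n$ nodes with $\theta\ge1/176$ and $H\le n/4$. Lemmas 10 and 2 now give the following.

**Theorem 2.** *There is a constant $c>0$ such that, for $n\ge484$ and $0\le\varepsilon\le1/(704n)$,*

$$c\,n^{\gamma}\le R(n,\varepsilon)\le2n.$$

*The lower bound holds on simple graphs with $O(n)$ edges.*

Finally, the difficulty remains when all costs are linear with slope one.

**Theorem 3.** *Let $K\ge10$, $n\ge16K^3$ and $0\le\varepsilon\le1/(1024K)$. There is a simple graph with $n$ nodes, $m=2K(n-1)$ edges and weights $w^0$, on which each of the following has work at least $m(K-1)/256$:*

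*(a) every $\varepsilon$-sequence for the costs $c_e(w_e)=w_e-w_e^0$;*

*(b) every sequence $0,y^1,\dots,y^{2K}$ in which $y^j$ is a minimum weight family of $j$ edge-disjoint trees;*

*(c) every sequence starting at $0$ that, while the edges arrive in order of weight, maintains a packing on the edges present, with loads at most one and value at least $1-\varepsilon$ times the maximum number of edge-disjoint trees.*

*Proof.* Take the graph of Lemma 11. Here $\theta\ge1/32$ and $H=2K$, so $\varepsilon\le\theta/(16H)$. Also $|Z|K(K-1)/4\ge m(K-1)/256$. Put $w_e^0=t_{k-1}$ for $e\in E_k\setminus E_{k-1}$, where $E_0=\emptyset$ and the $t_k$ are those of Subsection 5.3.

In (a), the feasible packings and their objective values (2) are the same as for the instance (10). So Lemma 10 applies.

In (b), the $2k(n-1)$ edges of $E_k$ are strictly lighter than all others, and they split into $2k$ trees. So $y^{2k}$ has load $x^k$, and Lemma 8 applies.

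In (c), let $z^k$ be the packing held when exactly the edges of $E_k$ have arrived. Then $\ell(z^k)\le x^k$ and $|z^k|\ge(1-\varepsilon)2k$. Thus $\|\ell(z^k)-x^k\|\le2\varepsilon k(n-1)$, which implies (9), and Lemma 8 applies again. ∎

By (4), recomputing every family in (b) from scratch has work at most $2Km$. When $\varepsilon=1/(1024K)$, the recomputation rule of Lemma 1 has work $O(Km)$ in (a) and (c). For this $\varepsilon$, all three bounds of Theorem 3 are tight up to a constant factor.
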